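# Forecasting learning curves of kernel methods: the exact horizon in the Teacher-Student paradigm

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a small dataset reveal how well one would learn from a much larger one? Learning curves are usually extrapolated by fitting a power law, which presupposes that the exponent never changes. We determine how far they can be forecast without this assumption in the Teacher-Student framework, where the labels are a Gaussian random field on a $d$-dimensional manifold. The manifold, the density and the Teacher kernel are unknown, and the curve may have any number of breaks. We show that every Teacher has a horizon $n_*$, given by an explicit formula. From $m$ examples the optimal test error can be forecast with vanishing relative error, simultaneously at all sizes $m\le n\ll n_*$. For $n\gg n_*$ no method can guarantee even a constant factor. The horizon is polynomially larger than $m$. If the curve decays as $n^{-\beta}$, then $n_*\asymp m^2$ for $\beta<2/d$ and $n_*\asymp m^{1+1/(1+2\beta-4/d)}$ for $\beta>2/d$. These results hold for $d\ge5$, and for rough Teachers in every dimension. With noisy labels, the horizon for forecasting an excess error $n^{-\beta}$ within a constant factor is $m^{2/(1+\beta)}$.

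## 1 Introduction

The number of examples that a task requires is read off its learning curve $\epsilon(n)$, the test error after training on $n$ examples. This curve often decays as $n^{-\beta}$ [1]. Spigler, Geiger and Wyart [2] explained such exponents with a model in which a Teacher draws the target from a Gaussian random field and a Student learns it by kernel regression. For a suitable Student they found $\beta=2\nu/d$, where $\nu$ is the smoothness of the Teacher. They argued that the relevant $d$ is the one that governs the nearest-neighbor distance $n^{-1/d}$, and they predicted $\beta$ for real data by kernel PCA.

That prediction of $\epsilon(n)$ uses more than $n$ labeled examples. In practice one wants to know how many data are needed before collecting them, from a pilot sample of size $m\ll n$. One can fit a power law to the beginning of the curve, but empirical curves have breaks, and a fit does not anticipate a break far outside its range [3].

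The picture of [2] suggests that the pilot sample knows more than its learning curve. The error at size $n$ is decided at the distance $n^{-1/d}$. The *typical* distance between neighbors in the pilot sample is much larger, but about $m^2/n$ of its pairs are that close. The task is to extract the information in these pairs, and to decide whether anything else in the sample can see farther.

We solve both problems. In Section 3 we introduce a nonparametric class of Teachers whose learning curves need not be power laws. In Section 4 we associate to each of them a horizon $n_*$, and show that it separates asymptotically exact forecasting from impossibility. When $\epsilon(n)\asymp n^{-\beta}$, it is

$$
n_*\asymp\begin{cases} m^2, & \beta<2/d,\\ m^2/\log^2 m, & \beta=2/d,\\ m^{1+\frac{1}{1+2\beta-4/d}}, & \beta>2/d.\end{cases}\tag{1}
$$

Two consequences follow. (i) A break between $m$ and $n_*$ can be forecast, together with the curve after it, although it leaves no leading-order trace on the curve measured so far. (ii) A break beyond $n_*$ cannot be detected by any test, even if learning stops there altogether.

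The forecasting procedure is described in Section 5. In Section 6 we show that a polynomial horizon survives label noise. All proofs are in the appendices.

## 2 Related works

Learning curves for a known Teacher have been studied in the kriging literature [4] and with methods of statistical physics [2, 5, 6]. Our Lemma 1 is a result of this kind. For power laws it is the expected rate, and the fact that random points cost no logarithm is known from approximation theory [7]. Our subject is the inverse problem of inferring the curve from few data.

Curve fitting is reviewed in [8], and its limits in the presence of breaks are discussed in [3]. The recent work [9] quantifies the instability of extrapolating a population ridge-regression curve that is known to finite precision. Closest in spirit is the work of Kong and Valiant [10]. They estimate the error of the best linear model from a number of samples of the order of the square root of the dimension when the inputs are isotropic, with a much smaller gain when the covariance is unknown. That error is the endpoint of a learning curve. We forecast the whole curve of a nonparametric problem, in relative error and with an unknown input distribution, and we find the limit Teacher by Teacher. To our knowledge neither side of Eq. (1) was known.

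Several of our tools come from statistics. Averaging squared differences over pairs is the variogram method of geostatistics [4], and higher-order differences are used to estimate Matérn parameters on irregular designs [11]. Close pairs in a random design are known to help in estimating a noise variance [12, 13]. For that problem, Aronow and Lopatto [14] and Dobriban, Mukherjee, Robins and Wang [15] correct close-pair differences by a local polynomial fitted at a larger scale. Our statistic uses the same two-scale device. The object here is different: it is the unknown fine structure of a noiseless signal. Accordingly, the lower bound must control the inverse of a nearly singular random Gram matrix. Finally, Lemma 3 rests on a form of the screening effect of kriging [16], which we prove in the version that we need.

## 3 Teachers with general learning curves

The inputs are drawn independently from a distribution $\mu$ with a smooth positive density $p$ on a compact smooth $d$-dimensional manifold $M\subset\mathbb R^D$ without boundary. The label of $x$ is $Z(x)$, where $Z$ is a centered Gaussian field, independent of the inputs, with covariance

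$$
K(x-y)=\int_{(0,\infty)} e^{-|x-y|^2/2s^2}\,d\rho(s).
$$

By Schoenberg's theorem [17], every continuous isotropic kernel that is positive definite in all dimensions and vanishes at infinity has this form. Let $T(s)=\rho((0,s])$ be the variance carried by scales up to $s$. We fix $0<a<b$ and $A\ge1$, and call $\mathcal T$ the class of Teachers such that

$$
A^{-1}\le T(1)\le T(\infty)\le A,\qquad A^{-1}u^{2b}\le \frac{T(us)}{T(s)}\le A\,u^{2a}\quad(0<u,s\le1).\tag{2}
$$

A Matérn kernel of smoothness $\nu$ has $T(s)\asymp s^{2\nu}$, and the Laplace kernel is the case $\nu=1/2$. In $\mathcal T$ the smoothness may move freely between $a$ and $b$ as the scale changes.

The learning curve is

$$
\epsilon_K(n)=\mathbb E\,\mathrm{Var}\big(Z(x)\mid Z(x_1),\dots,Z(x_n)\big),\qquad x,x_1,\dots,x_n\sim\mu .
$$

It is the mean-square test error of kernel regression when the Student equals the Teacher. No algorithm has a smaller error.

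Constants denoted by $c$, $C$, $\lesssim$ and $\asymp$ may depend on $a,b,A,M,p$. They never depend on $K\in\mathcal T$ or on sample sizes.

> **Lemma 1.** For $K\in\mathcal T$, $\ \epsilon_K(n)\asymp T(n^{-1/d})$. (Proof in Appendix C.)

Up to constants, every broken power law with exponents in $[2a/d,2b/d]$ is therefore the learning curve of a Teacher in $\mathcal T$.

## 4 Forecasting horizon of the kernel Teacher-Student problem

We observe $m$ examples $(x_i,Z(x_i))$ from a single realization of the field. A *forecaster* maps them to a curve $\hat\epsilon(n)$. In Sections 4 and 5 we assume that

$$
d\ge5\quad\text{or}\quad b<1.\tag{3}
$$

Let $\delta=m^{-1/d}$, and define

$$
V(\ell)=\int_{(0,\delta]}\min\Big(1,\frac{\ell^2}{s^2}\Big)d\rho(s),\qquad I(\ell)=m^2\ell^d\,\frac{T(\ell)^2}{V(\ell)^2}.
$$

The *horizon* of the Teacher is

$$
n_*=\ell_*^{-d},\qquad \ell_*=\sup\{\ell\le\delta: I(\ell)\le1\}.
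$$

Since $T(\ell)\le V(\ell)\le T(\delta)$ for $\ell\le\delta$, Eq. (2) gives

$$
m^{1+d/(d+4b)}\lesssim n_*\le m^2.\tag{4}
$$

The next two theorems are proved in Appendix B.

> **Theorem 1.** There is a forecaster, using only the data and the numbers $a,b,A$, with the following property. For every $\mu$ as above and every $\eta>0$ there is $\Lambda$ such that, for all large $m$ and all $K\in\mathcal T$,
> $$\mathbb P\left(\Big|\frac{\hat\epsilon(n)}{\epsilon_K(n)}-1\Big|\le\eta\ \text{ for all } m\le n\le \frac{n_*}{\Lambda}\right)\ge1-\eta .$$

> **Theorem 2.** Let $m$ be large and $K\in\mathcal T$.
>
> (i) Let $\ell\le\ell_*$. Let $\rho'$ be any measure on $[0,\infty)$ that has the same total mass as $\rho$ and equals $\rho$ on $(\ell,\infty)$, an atom at $0$ standing for independent Gaussian label noise. The laws of the $m$ examples under $\rho$ and $\rho'$ are within total variation distance $C\sqrt{\ell/\ell_*}$.
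>
> (ii) For every $\eta>0$ and $n\ge n_*$ there is $K'\in\mathcal T$ such that any forecaster, even one that knows $\mu$, misjudges the test error at size $n$ by a factor at least
> $$c_\eta\,(n/n_*)^{(b-a)/(2d)}$$
> with probability at least $1/2-\eta$, under one of the Teachers $K$ and $K'$. Here $c_\eta>0$ does not depend on $K$, $m$ or $n$.

Theorem 2 holds at every $K$, so the forecaster of Theorem 1 reaches the horizon of each individual Teacher up to a constant.

The horizon can be expressed through the learning curve alone. For $\ell\le\delta$, Fubini's theorem gives $V(\ell)=T(\delta)\ell^2/\delta^2+2\ell^2\int_\ell^\delta T(s)s^{-3}ds$. By Lemma 1, $n_*$ is then determined up to constants by

$$
\frac{m}{\sqrt{n_*}}\;\epsilon_K(n_*)\ \asymp\sum_{\substack{n=m,2m,4m,\dots\\ n\le n_*}}\Big(\frac n{n_*}\Big)^{2/d}\epsilon_K(n).
$$

Suppose that $T(s)\asymp s^{2\nu}$, so that $\beta=2\nu/d$. Then $V(\ell)$ is of order $\ell^{2\nu}$ if $\nu<1$, of order $\ell^2\log(e\delta/\ell)$ if $\nu=1$, and of order $\ell^2\delta^{2\nu-2}$ if $\nu>1$. In the last case $I(\ell)\asymp m(\ell/\delta)^{d+4\nu-4}$. Solving $I(\ell_*)\asymp1$ gives Eq. (1).

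For illustration, the values $(\beta,d)=(0.4,15)$ and $(0.1,35)$ measured in [2] for MNIST and CIFAR10 give the horizons $m^{1.65}$ and $m^{1.92}$. These numbers concern Gaussian Teachers with those parameters, and not the datasets themselves.

**Interpretation of Theorems 1 and 2.** To forecast $\epsilon_K(n)$ one must measure the variance $T(\ell)$ at the scale $\ell=n^{-1/d}$. The sample has about $m^2\ell^d$ pairs at that distance. Take the difference of the two labels in such a pair, and subtract what the other examples predict for it. The remainder has variance of order $V(\ell)$, of which a part of order $T(\ell)$ is the signal. Hence $I(\ell)$ is a squared signal-to-noise ratio. For a rough Teacher $V\asymp T$, and forecasting works until the pairs run out at $n\asymp m^2$. For a differentiable Teacher the signal is masked by the part of the gradient that has not yet been learned. Thus, at fixed $d$, a task that is learned faster has a shorter horizon.

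## 5 Forecasting from close pairs

We now describe the forecaster. Fix an integer $k\ge b+d$, and let $\kappa_d$ be the volume of the unit ball of $\mathbb R^d$.

**Dimension and density.** Let $r=1/\log m$. Count the pairs within distance $2r$ and within distance $r$, and round the base-2 logarithm of the ratio. Let $\hat p(x_i)$ be the fraction of inputs within distance $r$ of $x_i$, divided by $\kappa_dr^d$. We have $\mu(B(x,r))\sim p(x)\kappa_dr^d$ uniformly in $x$. By Hoeffding's inequality and a union bound, the rounded number equals $d$ with probability tending to one, and $\max_i|\hat p(x_i)-p(x_i)|\to0$ in probability. We therefore treat $d$ as known.

**A filter that isolates one scale.** Let $\varphi(t)=[t(1-t)]^{k+d}$, and define the bounded function

$$
\psi(r)=\frac{2}{|\mathbb S^{d-1}|}\,r^{2-d}\varphi^{(k)}(r^2)\,\mathbf 1_{r\le1}.
$$

Then $\int_{\mathbb R^d}\psi(|z|)F(|z|^2)\,dz=\int_0^1\varphi^{(k)}F\,dt$. Averaging over spheres and integrating by parts $k$ times shows that $\psi(|z|)$ is orthogonal to all polynomials of degree less than $2k$. It also gives

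$$
S_K(\ell):=\int_{\mathbb R^d}\psi(|z|)K(\ell z)\,dz=\int\Psi(\ell/s)\,d\rho(s),\qquad \Psi(u)=\Big(\frac{u^2}2\Big)^k\int_0^1\varphi(t)e^{-u^2t/2}dt .
$$

Since $0<\Psi(u)\lesssim\min(1,u^{2k})$, Eq. (2) implies $S_K(\ell)\asymp T(\ell)$ for $\ell\le1$.

**Local fits.** The points $e_\alpha=\alpha/(2k)$, for multi-indices $\alpha\in\mathbb N^d$ of order at most $k$, determine polynomials of degree at most $k$. A *stencil* of size $h$ centered at $c\in M$ is a family of points $z_\alpha\in M$, together with a linear isometry $O:\mathbb R^d\to\mathbb R^D$, such that

$$
|z_\alpha-c-hOe_\alpha|\le\eta_0h\quad\text{for all }\alpha.
$$

Here $\eta_0$ is a small constant that depends only on $k$ and $d$. We write $P_cg$ for the polynomial of degree at most $k$ in the variable $O^\top(x-c)$ that agrees with $g$ on the stencil.

Among the inputs of the first half of the sample, choose a maximal family of stencils of size $\delta$, with $c=z_0$ and with centers more than $10\delta$ apart. Put $R_c=Z-P_cZ$ and $B_c=\{x:3\delta\le|x-c|\le4\delta\}$. With $i\ne j$ ranging over the second half, define for $\ell\le\delta$

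$$
U(\ell)=\sum_c\sum_{i\ne j}\mathbf 1_{x_i\in B_c}\,\psi\Big(\frac{|x_i-x_j|}\ell\Big)\big(R_c(x_i)-R_c(x_j)\big)^2,
$$

$$
W=\frac1{\kappa_d\delta^d}\sum_c\sum_{i\ne j}\mathbf 1_{x_i\in B_c}\mathbf 1_{|x_i-x_j|\le\delta},\qquad \hat S(\ell)=-\frac{U(\ell)}{2\ell^dW}.
$$

We compare functions on one octave, with the norm $\|F\|_\ell^2=\int_\ell^{2\ell}F(r)^2\,dr/r$.

> **Lemma 2.** For all $\theta,\eta>0$ there is $\Lambda$ such that, for all large $m$ and all $K\in\mathcal T$, with probability at least $1-\eta$,
> $$\|\hat S-S_K\|_\ell\le\theta\,T(\ell)\quad\text{for all }\ell\in[\Lambda\ell_*,\delta/\Lambda].$$
> (Proof in Appendix C.)

**The forecast.** For $\ell=n^{-1/d}$, choose $\hat K\in\mathcal T$ that minimizes $\|\hat S-S_{\hat K}\|_\ell$ up to an additive error $\ell^{2b+1}$. Let $\epsilon^\circ_K$ be the learning curve of the Teacher $K$ for uniform inputs on the unit sphere $\mathbb S^d$, which can be simulated without data. We output

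$$
\hat\epsilon(n)=\frac1m\sum_{i=1}^m\epsilon^\circ_{\hat K}\big(\lceil n\,|\mathbb S^d|\,\hat p(x_i)\rceil\big).\tag{5}
$$

This is justified by the next lemma, which says that one octave of $S_K$ determines the test error, prefactor included.

> **Lemma 3.** For every $\eta>0$ there is $\theta>0$ with the following property. Let $n\ge1/\theta$ and $\ell=n^{-1/d}$, and let $K,K'\in\mathcal T$ satisfy $\|S_K-S_{K'}\|_\ell\le\theta\,T(\ell)$. Let $\varpi$ be a probability measure on $[\frac12\min p,\,2\max p]$ within Lévy distance $\theta$ of the law of $p(x)$, $x\sim\mu$. Then
> $$\left|\frac{\int\epsilon^\circ_{K'}(\lceil n|\mathbb S^d|t\rceil)\,d\varpi(t)}{\epsilon_K(n)}-1\right|\le\eta .$$
> (Proof in Appendix C.)

Lemma 3 also explains why breaks are invisible on the measured curve. If two Teachers in $\mathcal T$ differ only at scales $o(\delta)$, the ratio of their learning curves tends to one for $1\ll n\le m$.

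## 6 Forecasting horizon with noisy labels

Suppose now that we observe $y_i=Z(x_i)+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussians. The level $\sigma>0$ is fixed and unknown, and constants may depend on it. Let $\epsilon_K^\sigma(n)=\mathbb E\,\mathrm{Var}(Z(x)\mid y_1,\dots,y_n)$ be the optimal excess test error. Let $n_*^\sigma$ be the largest $n$ such that

$$
n\le m^2\,\epsilon^\sigma_K(n).
$$

> **Theorem 3.** Let $d\ge1$ and $0<a<b$ be arbitrary.
>
> (i) There are a forecaster and a constant $C$ with the following property. For every $\eta>0$ there is $\Lambda$ such that, for all large $m$ and all $K\in\mathcal T$, with probability at least $1-\eta$ we have $C^{-1}\le\hat\epsilon(n)/\epsilon^\sigma_K(n)\le C$ for all $m\le n\le n_*^\sigma/\Lambda$.
>
> (ii) For $n\ge n_*^\sigma$, the conclusion of Theorem 2(ii) holds for $\epsilon^\sigma$ with the factor $c_\eta(n/n_*^\sigma)^\gamma$, where $\gamma=\frac12\big(\frac{b}{2b+d}-\frac a{2a+d}\big)>0$.

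The proof is in Appendix D. If $\epsilon_K^\sigma(n)\asymp n^{-\beta}$, then necessarily $\beta<1$, and the horizon is $m^{2/(1+\beta)}$.

## 7 Conclusion

In the Teacher-Student framework, a sample determines its own learning curve polynomially far into the future. The information is carried by its rare close pairs, and no other feature of the data extends the range by more than a constant factor. For a rough Teacher, about $\sqrt n$ examples are necessary and sufficient to find out what $n$ examples would achieve. For a smoother one the requirement grows, and it is fixed by the same two quantities that govern learning in [2]: the exponent $\beta$ and the nearest-neighbor dimension $d$.

Our results concern the optimal Student and Gaussian Teachers. They are asymptotic at fixed $d$, and we have not tested the procedure on real data. We also leave open the noiseless horizon of differentiable Teachers in dimension $d\le4$, where our lower bound does not control clusters of three or more points.

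## References

[1] J. Hestness et al. Deep learning scaling is predictable, empirically. arXiv:1712.00409.

[2] S. Spigler, M. Geiger, M. Wyart. Asymptotic learning curves of kernel methods: empirical data v.s. Teacher-Student paradigm. arXiv:1905.10843.

[3] E. Caballero, K. Gupta, I. Rish, D. Krueger. Broken neural scaling laws. ICLR, 2023.

[4] M. L. Stein. *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.

[5] P. Sollich. Learning curves for Gaussian processes. NeurIPS 11, 1999.

[6] B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. ICML, 2020.

[7] D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. IMA J. Numer. Anal., 2024.

[8] T. Viering, M. Loog. The shape of learning curves: a review. arXiv:2103.10948.

[9] How much is left to learn? Predicting model accuracy beyond the learning curve. arXiv:2612.50236.

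[10] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[11] W.-L. Loh, S. Sun, J. Wen. On fixed-domain asymptotics, parameter estimation and isotropic Gaussian random fields with Matérn covariance functions. Ann. Statist., 2021.

[12] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2, 2008.

[13] Y. Shen, C. Gao, D. Witten, F. Han. Optimal estimation of variance in nonparametric regression with random design. Ann. Statist., 2020.

[14] P. M. Aronow, P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[15] E. Dobriban, R. Mukherjee, J. M. Robins, Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

[16] M. L. Stein. The screening effect in kriging. Ann. Statist., 2002.

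[17] I. J. Schoenberg. Metric spaces and completely monotone functions. Ann. of Math., 1938.

## A Basic estimates

We write $K=K^{\le r}+K^{>r}$ for the contributions of the scales $s\le r$ and $s>r$, and $Z=Z^{\le r}+Z^{>r}$ for the corresponding independent fields. We fix an integer $q>b+D/2$. We also fix a smooth even function $\chi$, supported in the unit ball of $\mathbb R^D$, with $\chi(0)=1$ and a nonnegative Fourier transform.

**Derivatives.** For $j>2b$ and $h\lesssim1$, summing Eq. (2) over dyadic scales gives

$$
\int_{s>h}\frac{d\rho(s)}{\min(s,1)^j}+\int\frac{e^{-ch^2/s^2}\,d\rho(s)}{\min(s,1)^j}\lesssim T(h)h^{-j}.\tag{6}
$$

Let $\partial$ be a derivative of order at most $j$, where $j>2b$ in the first two bounds below and $j>b$ in the third. Differentiating the Gaussians and using Eq. (6),

$$
\sup_{|x|\ge h}|\partial K(x)|\lesssim \frac{T(h)}{h^j},\qquad \sup_x|\partial K^{>h}(x)|\lesssim \frac{T(h)}{h^j},\qquad \mathbb E|\partial Z^{>h}(x)|^2\lesssim \frac{T(h)}{h^{2j}}.\tag{7}
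$$

These bounds survive composition with a chart that has bounded derivatives.

**Fourier transform.** We write $g(x)=\int_{\mathbb R^D} e^{iw\cdot x}\hat g(w)\,dw$. The spectral density of the Teacher is $f(w)=\hat K(w)=(2\pi)^{-D/2}\int s^De^{-s^2|w|^2/2}d\rho(s)$. For $r\le1$,

$$
f^{\le r}(w)\asymp t^D\,T(t),\qquad t=\min(r,1/|w|).\tag{8}
$$

The upper bound is a dyadic sum. The lower bound holds because $\rho((ct,t])\ge T(t)/2$ for a small constant $c$, by Eq. (2).

Set $\|g\|_f^2=\int|\hat g|^2/f$. The Cauchy–Schwarz inequality gives

$$
\Big(\sum_i\lambda_ig(x_i)\Big)^2\le\|g\|_f^2\ \mathrm{Var}\Big(\sum_i\lambda_iZ(x_i)\Big).\tag{9}
$$

In particular, $\mathrm{Var}(Z(x)\mid Z|_X)\ge g(x)^2/\|g\|_f^2$ whenever $g$ vanishes on the finite set $X$. By Eq. (8), $1/f(w)\lesssim(1+r|w|)^{D+2b}/(r^DT(r))$. Hence, for $F$ supported in the unit ball,

$$
\|F(\cdot/r)\|_f^2\lesssim\|F\|_{C^q}^2/T(r).\tag{10}
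$$

**Stencils.** Consider a stencil of size $h\le h_0$, with $h_0$ a small constant. The vectors $z_\alpha-c$ are within $O(h^2)$ of the tangent plane at $c$. For small $\eta_0$, the range of $O$ therefore makes a small angle with this plane. Thus $u=O^\top(x-c)$ is a chart on a neighborhood of $c$ of fixed size, and its inverse has uniformly bounded derivatives. Moreover $P_cg=\sum_\alpha L_\alpha(u/h)\,g(z_\alpha)$, where the Lagrange polynomials $L_\alpha$ have bounded coefficients.

Subtracting the Taylor polynomial of $g$, which $P_c$ reproduces, we obtain in this chart, on $|u|\le5h$,

$$
|\nabla^j(g-P_cg)|\lesssim h^{k+1-j}\sup|\nabla^{k+1}g|\qquad(j\le k+1).\tag{11}
$$

This holds also for functions with values in a Hilbert space. With Eq. (7), and since $\nabla^jP_cg=0$ for $j>k$, it gives for every fixed $j\ge0$

$$
\mathbb E\,|\nabla^j(Z^{>h}-P_cZ^{>h})|^2\lesssim T(h)h^{-2j}.\tag{12}
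$$

**The filter on the manifold.** Near $x$, the manifold is a graph $y=x+u+Q(u)u$ over its tangent plane, with $Q$ smooth and $Q(0)=0$. In the coordinate $z=(1+Q^\top Q)^{1/2}u$ we have $|y-x|=|z|$ and $d\mu=p_x(z)\,dz$, where $p_x$ is uniformly smooth and $p_x(0)=p(x)$. Define

$$
\mathcal A_\ell g(x)=\ell^{-d}\int\psi(|x-y|/\ell)\,g(y)\,d\mu(y).
$$

Since $\psi$ is bounded and orthogonal to polynomials of degree less than $2k$,

$$
|\mathcal A_\ell g(x)|\lesssim\min\big(\|g\|_{C^0},\ \ell^{2k}\|g\|_{C^{2k}}\big),\tag{13}
$$

with the norms taken on $M\cap B(x,\ell)$. For the same reason,

$$
\Big|\int\psi(|z|)\,e^{-\ell^2|z|^2/2s^2}\big(p_x(\ell z)-p_x(0)\big)dz\Big|\lesssim\ell\,\min\Big(1,\frac{\ell}{\min(s,1)}\Big)^{2k-1}.
$$

Integrating in $s$ with Eq. (6), we find for every $r\in(0,\infty]$

$$
\mathcal A_\ell[K^{\le r}(x-\cdot)](x)=p(x)\int_{s\le r}\Psi(\ell/s)\,d\rho(s)+O(\ell\,T(\ell)).\tag{14}
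$$

**Growth of $I$.** Let $u\le1$ and $\ell\le\delta$. Since $V(u\ell)\ge u^2V(\ell)$, we have $I(u\ell)\le u^{d-4}I(\ell)$. If $b<1$, Eq. (6) with $j=2$ gives $V(\ell)\asymp T(\ell)$, so $I(\ell)\asymp m^2\ell^d$. In both cases of Eq. (3), therefore, $I(u\ell)\lesssim uI(\ell)$. Also $I(u\ell)\asymp I(\ell)$ for $u\in[\frac12,1]$, so that $I(\ell_*)\asymp1$ for large $m$. Consequently

$$
I(\ell)\lesssim\ell/\ell_*\quad(\ell\le\ell_*),\qquad I(\ell)\gtrsim\ell/\ell_*\quad(\ell_*\le\ell\le\delta).\tag{15}
$$

## B Proofs of Theorems 1 and 2

### Proof of Theorem 1

Take $\theta$ from Lemma 3, and apply Lemma 2 with $\theta/3$ and $\eta/4$. Let $\ell=n^{-1/d}$ lie in the range of Lemma 2. On the event of that lemma, the choice of $\hat K$ and the bound $T(\ell)\gtrsim\ell^{2b}$ give, for large $m$,

$$
\|S_{\hat K}-S_K\|_\ell\le2\|\hat S-S_K\|_\ell+\ell^{2b+1}\le\theta\,T(\ell).
$$

The empirical law of the $\hat p(x_i)$ satisfies the condition on $\varpi$ with probability tending to one. Lemma 3 is deterministic. Hence, with probability at least $1-\eta/2$, Eq. (5) has relative error at most $\eta$ for all $\Lambda^dm\le n\le n_*/\Lambda^d$.

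For $m\le n\le m\log m$ we run the same procedure on the first $\lfloor m/\log m\rfloor$ examples instead. By Eq. (4), these values of $n$ lie in the range just obtained for that subsample, when $m$ is large. A union bound concludes the proof. ∎

### Proof of Theorem 2

Let $\mathbb K$ and $\mathbb K'$ be the two Gram matrices, $\Delta=\mathbb K'-\mathbb K$ and $r_{ij}=|x_i-x_j|$. The assumptions on $\rho'$ give

$$
\Delta_{ii}=0,\qquad|\Delta_{ij}|\le T(\ell)\,e^{-r_{ij}^2/2\ell^2}.\tag{16}
$$

**Reduction to a diagonal bound.** Condition on the inputs, and let $\lambda_i$ be the eigenvalues of $\mathbb K^{-1/2}\Delta\mathbb K^{-1/2}$. If $\sum\lambda_i^2\le1/4$, the Kullback–Leibler divergence between the two Gaussian laws is $\frac12\sum(\lambda_i-\log(1+\lambda_i))\le\frac12\sum\lambda_i^2$. By Pinsker's inequality their total variation distance is at most $2(\sum\lambda_i^2)^{1/2}$, and this bound is trivial if $\sum\lambda_i^2>1/4$. Therefore, if $\mathbb K\succeq c\,\mathrm{diag}(\Gamma_i)$, the conditional distance satisfies

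$$
\mathrm{TV}^2\lesssim\sum_{i\ne j}\frac{\Delta_{ij}^2}{\Gamma_i\Gamma_j}.\tag{17}
$$

**A diagonal bound for every configuration.** Let $\omega(t)=c_0t^2$ for $t\le2$ and $\omega(t)=1$ for $t>2$, with $c_0=2^{-2q-1}/9$. Let $s$ range over $\delta,\delta/2,\delta/4,\dots$. We claim that for any distinct inputs

$$
\mathbb K\succeq c\,\mathrm{diag}(\Gamma_i),\qquad\Gamma_i=\sum_sT(s)\,\Gamma_{i,s},\qquad\Gamma_{i,s}=\prod_{j\ne i}\omega(r_{ij}/s).\tag{18}
$$

Let $f_s(w)=s^D(1+s^2|w|^2)^{-q}$. Split the sum $\sum_sT(s)f_s(w)$ at $t=\min(\delta,1/|w|)$. Since $2q>D+2b$, both parts are $O(t^DT(t))$, so the sum is $O(f(w))$ by Eq. (8). It thus suffices to show that the Gram matrix $\mathbb K_s$ of the kernel with spectral density $f_s$ dominates $c\,\mathrm{diag}(\Gamma_{i,s})$.

Let $N_i$ be the number of $j\ne i$ with $r_{ij}\le2s$, and put

$$
g_i(y)=\chi\Big(\frac{y-x_i}s\Big)\prod_{j\ne i:\ r_{ij}\le2s}\frac{(y-x_j)\cdot(x_i-x_j)}{r_{ij}^2}.
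$$

Then $g_i(x_j)=\mathbf 1_{i=j}$. On the support of $g_i$, each linear factor, and $s$ times its gradient, is at most $3s/r_{ij}$. The norm associated with $f_s$ is equivalent to a local one:

$$
\|g\|^2_{f_s}\asymp s^{-D}\sum_{j\le q}s^{2j}\int|\nabla^jg|^2 .
$$

Leibniz's rule gives $\|g_i\|_{f_s}^2\lesssim(N_i+1)^{2q}\prod(3s/r_{ij})^2$, the product running over the same $N_i$ indices. The support of $g_i$ meets at most $N_i$ other supports. Using $N_i+1\le2^{N_i}$, we get for all real $t_i$

$$
\Big\|\sum_it_ig_i\Big\|_{f_s}^2\lesssim\sum_i(N_i+1)\,t_i^2\,\|g_i\|_{f_s}^2\lesssim\sum_i\frac{t_i^2}{\Gamma_{i,s}}.
$$

Given a vector $\lambda$, apply Eq. (9) for $f_s$ to $g=\sum_i\Gamma_{i,s}\lambda_ig_i$. This yields $\sum_i\Gamma_{i,s}\lambda_i^2\lesssim\lambda^\top\mathbb K_s\lambda$ and proves Eq. (18).

**Averaging when $d\ge5$.** Fix $i\ne j$, and write

$$
\Gamma_i=\sum_sT(s)\,\omega(r_{ij}/s)\,Y_s,\qquad Y_s=\prod_{l\ne i,j}\omega(r_{il}/s).
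$$

The coefficients of the $Y_s$ have sum at least $c\sum_sT(s)\min(1,r_{ij}^2/s^2)\gtrsim V(r_{ij})$. Since $d>4$, the function $r^{-4}$ is integrable near zero in dimension $d$. As $s^d\le1/m$, independence gives

$$
\mathbb E[Y_s^{-2}\mid x_i,x_j]\le(1+Cs^d)^m\lesssim1 .
$$

Jensen's inequality for the convex function $t^{-2}$ then gives $\mathbb E[\Gamma_i^{-2}\mid x_i,x_j]\lesssim V(r_{ij})^{-2}$. The same holds for $\Gamma_j^{-2}$, and hence for $(\Gamma_i\Gamma_j)^{-1}$. Finally $V(r)\ge\min(1,r^2/\ell^2)V(\ell)$. By Eqs. (16) and (17),

$$
\mathbb E\,\mathrm{TV}^2\lesssim m^2\,\frac{T(\ell)^2}{V(\ell)^2}\ \mathbb E\Big[e^{-r_{12}^2/\ell^2}\max(1,\ell/r_{12})^4\Big]\lesssim I(\ell).
$$

**Averaging when $b<1$.** Some pair is closer than $\ell$ with probability $O(m^2\ell^d)=O(I(\ell))$. Otherwise, the term with $\ell/8<s\le\ell/4$ gives $\Gamma_i\gtrsim T(\ell)$ for all $i$. On that event Eq. (17) is at most $C\sum_{i\ne j}e^{-r_{ij}^2/\ell^2}$, whose expectation is again $O(I(\ell))$.

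The distance between the joint laws of inputs and labels is $\mathbb E\,\mathrm{TV}$. In both cases, part (i) now follows from Eq. (15).

**Part (ii).** Take $\ell$ to be a multiple of $\ell_*$ so small that the bound in (i) is at most $\eta$. For $\nu\in\{a,b\}$ define a Teacher $K_\nu$ by

$$
T_\nu(s)=T(\ell)(s/\ell)^{2\nu}\quad(s\le\ell),\qquad T_\nu(s)=T(s)\quad(s>\ell).\tag{19}
$$

Both satisfy Eq. (2) with the same constants, and part (i) applies to both. By Lemma 1, for $n\ge n_*$,

$$
\epsilon_{K_a}(n)/\epsilon_{K_b}(n)\ge R^4,\qquad R:=c_\eta(n/n_*)^{(b-a)/(2d)},
$$

for a suitable $c_\eta$. So one of them, which we call $K'$, has a test error that differs from $\epsilon_K(n)$ by a factor at least $R^2$. A forecast cannot be within a factor less than $R$ of both values. The two probabilities of failure therefore add up to at least $1-\eta$. ∎

## C Proofs of lemmas

### Proof of Lemma 1

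Fix the test point $x$, let $\ell=n^{-1/d}$, and let $\Sigma$ be the conditional variance of $Z(x)$.

With probability bounded below, no input lies within distance $c\ell$ of $x$. On this event, Eqs. (9) and (10), applied to a rescaled copy of $\chi$, give $\Sigma\gtrsim T(\ell)$.

Suppose that the inputs contain a stencil of size $h\le h_0$ centered at $x$. The predictor $P_xZ(x)$ has mean-square error $O(T(h))$, by Eq. (12) for $Z^{>h}$ and by the boundedness of the weights for $Z^{\le h}$. Taking $O$ tangent to $M$, we see that such a stencil fails to exist with probability at most $Ce^{-cnh^d}$. Use the smallest size $h=2^j\ell\le h_0$ for which one exists, and the bound $\Sigma\le A$ if there is none. Since $T(2^j\ell)\lesssim2^{2bj}T(\ell)$,

$$
\mathbb E[\Sigma^2\mid x]\lesssim T(\ell)^2\sum_{j\ge0}2^{4bj}e^{-c2^{jd}}\lesssim T(\ell)^2.\tag{20}
$$

This implies the upper bound. ∎

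### Proof of Lemma 2

**Number of stencils.** Choose of order $m$ points $c'\in M$ at mutual distance at least $30\delta$, each with a tangent isometry $O$. With probability bounded below, the first half of the sample meets all the balls $B(c'+\delta Oe_\alpha,\eta_0\delta/2)$. It then contains a stencil with $c=z_0$ close to $c'$. By the Efron–Stein inequality, the number of such $c'$ has variance $O(m)$. By maximality, each of these stencils is centered within $10\delta$ of a chosen center, and different $c'$ give different chosen centers. So, with probability tending to one, the chosen family has of order $m$ members.

We condition on first-half inputs for which this holds. Let $m'$ be the size of the second half, and set

$$
W_0=m'(m'-1)\sum_c\int_{B_c}p\,d\mu\asymp m^2.
$$

The sets $B_c$ are disjoint, and $\mathbb EW=(1+o(1))W_0$. The count that defines $W$ has mean of order $m$ and variance $O(m^2\delta^d+m^3\delta^{2d})=O(m)$. Hence $W/W_0\to1$ in probability. Since $S_K\asymp T$, it suffices to treat $\tilde S=-U/(2\ell^dW_0)$.

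**Bias.** Let $x\in B_c$ and $|x-y|\le\ell\le\delta$. Expanding the square,

$$
\mathbb E\big(R_c(x)-R_c(y)\big)^2=-2K^{\le\delta}(x-y)+F_x(y).
$$

The function $F_x$ consists of three kinds of terms:

- the constant $2T(\delta)$;
- products of Lagrange polynomials with $K^{\le\delta}(x-z_\alpha)$, $K^{\le\delta}(y-z_\alpha)$ or $K^{\le\delta}(z_\alpha-z_{\alpha'})$;
- the contribution of $Z^{>\delta}$.

Each has $j$-th derivatives in $y$ that are $O(T(\delta)\delta^{-j})$. For the second kind this follows from $|y-z_\alpha|\ge\delta$, and for the third from Eq. (12). By Eq. (13), $|\mathcal A_\ell F_x(x)|\lesssim T(\delta)(\ell/\delta)^{2k}$. By Eq. (6), the same bound holds for $\int_{s>\delta}\Psi(\ell/s)\,d\rho$. Since $2k-2b\ge1$, this bound is $O(T(\ell)\ell/\delta)$. Using Eq. (14) and integrating over $x$, we obtain

$$
|\mathbb E\tilde S(\ell)-S_K(\ell)|\lesssim T(\ell)\,\ell/\delta .
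$$

**Variance.** Consider the differences $\zeta=R_c(x_i)-R_c(x_j)$ with $x_i\in B_c$ and $r_{ij}\le\ell$, and let $N_c$ be their number for the stencil $c$. The increment of $Z^{\le\delta}$ has variance $O(V(\ell))$. The increments of $P_cZ^{\le\delta}$ and of $Z^{>\delta}-P_cZ^{>\delta}$ have variance $O(T(\delta)\ell^2/\delta^2)$, which is also $O(V(\ell))$. So $\mathrm{Var}\,\zeta\lesssim V(\ell)$.

If $\zeta$ and $\zeta'$ belong to stencils at distance $h\ge30\delta$, we apply Eq. (11) in each variable of the kernel, and then Eq. (7):

$$
|\mathrm{Cov}(\zeta,\zeta')|\lesssim(\ell\delta^k)^2\,T(h)\,h^{-2k-2}\lesssim V(\ell)\,(\delta/h)^{d+1}.
$$

For centered jointly Gaussian variables, $\mathrm{Cov}(\zeta^2,\zeta'^2)=2\,\mathrm{Cov}(\zeta,\zeta')^2$. The centers are $10\delta$-separated in $M$. Given all the inputs, the variance of $U$ is therefore at most

$$
CV(\ell)^2\sum_{c,c'}\frac{N_cN_{c'}}{(1+|c-c'|/\delta)^{2d+2}}\lesssim V(\ell)^2\sum_cN_c^2 .
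$$

Counting pairs of pairs according to their shared indices gives $\mathbb EN_c^2\lesssim m\ell^d+(m\ell^d)^2\lesssim m\ell^d$. So this conditional variance has expectation $O(V(\ell)^2m^2\ell^d)$.

The conditional mean of $U$ is a sum over pairs of independent inputs of a function bounded by $CV(\ell)\mathbf 1_{r_{ij}\le\ell}$. Its variance is at most $CV(\ell)^2(m^2\ell^d+m^3\ell^{2d})$, which is again $O(V(\ell)^2m^2\ell^d)$. Hence $\mathrm{Var}\,\tilde S(\ell)\lesssim T(\ell)^2/I(\ell)$.

**All scales at once.** By Eq. (15),

$$
\mathbb E\int_{\Lambda\ell_*}^{2\delta/\Lambda}\frac{(\tilde S(\ell)-S_K(\ell))^2}{T(\ell)^2}\,\frac{d\ell}\ell\lesssim\int_{\Lambda\ell_*}^{2\delta/\Lambda}\Big(\frac{\ell^2}{\delta^2}+\frac{\ell_*}\ell\Big)\frac{d\ell}\ell\lesssim\frac1\Lambda .
$$

Markov's inequality and $T(2\ell)\lesssim T(\ell)$ conclude the proof. ∎

### Proof of Lemma 3

Suppose that the claim fails for some $\eta$ along a sequence $\theta_j\to0$, with corresponding $n_j,\ell_j,K_j,K_j',\varpi_j$. We will show that the numerator and the denominator, divided by $T_j(\ell_j)$, have the same positive limit along a subsequence.

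**Step 1: the two Teachers have the same scaling limit.** Measure lengths in units of $\ell_j$ and variances in units of $T_j(\ell_j)$. Since $S\asymp T$, the hypothesis gives $T_j'(\ell_j)\asymp T_j(\ell_j)$. Both rescaled distribution functions are then $O(\max(s^{2a},s^{2b}))$. By Helly's theorem they converge, along a subsequence, to those of nonzero measures $\rho_\infty$ and $\rho'_\infty$ on $(0,\infty)$. The limits satisfy the ratio bounds of Eq. (2) for all $s>0$. Integrals of continuous functions that are $O(\min(1,s^{-2k}))$ converge as well. In particular the two limits have the same function $S$ on $[1,2]$.

Put $N=k+d$ and $\mathcal L(t)=\int(2s^2)^{-k}e^{-t/2s^2}d\rho_\infty(s)$. Then

$$
r^{4N+2-2k}\,S(r)=\int_0^{r^2}t^N(r^2-t)^N\mathcal L(t)\,dt .
$$

Differentiating $N+1$ times in $r^2$ recovers $\mathcal L$ on $(1,4)$. A Laplace transform is determined by its values on an interval, so $\rho_\infty=\rho'_\infty$.

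In Steps 2 and 3, $T$ and $f$ refer to this limit. Eqs. (8) and (10) hold for it at every scale $r>0$.

**Step 2: the limiting variance and the upper bound.** Move a point of $M$ to the origin and identify its tangent plane with $\mathbb R^d$. Let $\pi$ be the orthogonal projection on this plane. Let $X_j$ be finite subsets of the rescaled manifold that converge locally, point by point, to a locally finite set $\Pi\subset\mathbb R^d\setminus\{0\}$. Assume that $\Pi/R$ meets every ball $B(e_\alpha,\eta_0)$ for all large integers $R$.

Call a finitely supported family of real weights $\lambda$ on $\Pi\cup\{0\}$ *balanced* if it annihilates polynomials of degree at most $k$. Then $\check\lambda(w)=\sum_x\lambda_xe^{iw\cdot x}$ is $O(\min(1,|w|^{k+1}))$, and so it belongs to $L^2(f\,dw)$. Define

$$
v(\Pi)=\inf\Big\{\int|\check\lambda|^2f\,dw:\ \lambda\text{ balanced},\ \lambda_0=1\Big\}.
$$

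Let $\Sigma_j$ be the rescaled conditional variance at the origin given the labels on $X_j$, for either sequence of Teachers. We claim that

$$
\Sigma_j\to v(\Pi).\tag{21}
$$

Fix a balanced $\lambda$ with $\lambda_0=1$, and move its weights to the corresponding points of $X_j$. A correction of size $o(1)$ on one stencil makes the new weights annihilate polynomials of degree at most $k$ in $\pi x$. They define a predictor of the label at the origin.

In its mean-square error, the scales $s\le1/R$ contribute $O(R^{-2a})$. The scales $s>R$ contribute $O(R^{2b-2k-2})$ for large $j$, by Taylor's formula and Eq. (7). The contribution of the remaining scales converges, if $R$ and $1/R$ are not atoms of $\rho_\infty$. Letting $R\to\infty$ gives $\limsup\Sigma_j\le\int|\check\lambda|^2f$, and hence $\limsup\Sigma_j\le v(\Pi)$.

**Step 3: distant points do not help.** For the reverse inequality we may assume $v=v(\Pi)>0$. We will construct a compactly supported test function for Eq. (9).

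Let $u$ be the element of least norm in the closure, in $L^2(f\,dw)$, of the affine set that defines $v$. By orthogonality, $\int|u|^2f=v$ and $\int\check\lambda\,\bar u\,f=v\lambda_0$ for every balanced $\lambda$. For $r>0$ define real functions, on $\mathbb R^D$ and on $\mathbb R^d$ respectively, by

$$
g_r(x)=\int e^{iw\cdot x}\,\bar u\,f^{\le r}\,dw,\qquad G_r(x)=\int\Big(e^{iw\cdot x}-\sum_{l\le k}\frac{(iw\cdot x)^l}{l!}\Big)\bar u\,f^{>r}\,dw .
$$

Let $\tau_r^2=\int|u|^2f^{>r}$, which tends to zero as $r\to\infty$ by dominated convergence. For $l>k$ we have $\int|w|^{2l}f^{>r}=C\int_{s>r}s^{-2l}d\rho_\infty\lesssim T(r)r^{-2l}$. The Cauchy–Schwarz inequality gives

$$
|g_r|\le\sqrt{vT(r)},\qquad|\nabla^lG_r|\lesssim\tau_r\sqrt{T(r)}\,r^{-l}\quad(l>k).
$$

Every balanced $\lambda$ annihilates $g_r+G_r-v\mathbf 1_{\{0\}}$. This function therefore agrees on $\Pi\cup\{0\}$ with a polynomial of degree at most $k$, which we subtract from $G_r$. Now $g_r+G_r$ vanishes on $\Pi$ and equals $v$ at the origin. So does

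$$
g(x)=\chi(x/R)\,g_r(x)+\chi(x/R)\,G_r(\pi x),\qquad R=Lr .
$$

We fix a large $L$, and then take $R$ to be a large integer.

Consider the second term. The function $G_r(R\,\cdot)/\sqrt{T(r)}$ is bounded by $\sqrt v$ on $\Pi/R$, which contains a stencil of size one. Its derivatives of each order $l>k$ are $O(\tau_rL^l)$ and tend to zero as $R\to\infty$. By Eq. (11), for large $R$ its $C^q$ norm on the unit ball is bounded independently of $L$. By Eq. (10), the second term has squared norm $O(T(r)/T(R))=O(L^{-2a})$.

Consider the first term. Since $\hat\chi$ is a probability density, multiplication by $\chi(x/R)$ is an average of modulations. Using $f\ge f^{\le r}$ and $\int|u|^2f^{\le r}\le v$, we get

$$
\|\chi(\cdot/R)\,g_r\|_f\le\sqrt v\int\hat\chi(\xi)\,\sup_w\left(\frac{f^{\le r}(w)}{f^{\le r}(w+\xi/R)}\right)^{1/2}d\xi .
$$

By Eq. (8), the ratio is $O((1+|\xi|)^{D+2b})$. Differentiating the Gaussians gives $|\nabla f^{\le r}(w)|\lesssim rf^{\le r}(w/2)\lesssim rf^{\le r}(w)$, so the ratio is also at most $e^{C|\xi|/L}$. By dominated convergence, the integral is at most $1+o(1)$ as $L\to\infty$, uniformly in $r$.

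Thus, for any $\eta'>0$, there is a continuous, compactly supported $g$ that vanishes on $\Pi$ and satisfies $g(0)^2/\|g\|_f^2>v-\eta'$. Mollification does not increase $\|g\|_f$, and it changes the values of $g$ arbitrarily little. We restore the zeros on $\Pi$ by subtracting small multiples of finitely many fixed bump functions. So we may take $g$ smooth.

Subtracting $o(1)$ multiples of such bumps makes $g$ vanish on $X_j$ instead. The rescaled spectral densities $f_j$ converge to $f$ away from the origin, and $1/f_j\lesssim(1+|w|)^{D+2b}$ by Eq. (8). The norms therefore converge, by dominated convergence. Eq. (9) gives $\liminf\Sigma_j\ge v-\eta'$, which proves Eq. (21).

**Step 4: random inputs.** Let $\Phi(t)=\mathbb E\,v(\Pi_t)$, where $\Pi_t$ is a Poisson process of intensity $t$ in $\mathbb R^d$. By the Borel–Cantelli lemma, $\Pi_t$ satisfies the assumption of Step 2 almost surely.

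Seen from a fixed $x\in M$ and rescaled by $\ell_j$, the $n_j$ inputs converge in law to $\Pi_{p(x)}$ on the tangent plane. By Skorokhod's representation we may apply Eq. (21) almost surely. Eq. (20) supplies uniform integrability, with a bound that is uniform in $x$. Therefore

$$
\frac{\epsilon_{K_j}(n_j)}{T_j(\ell_j)}\to\int\Phi(p(x))\,d\mu(x),
$$

and the limit is positive by Lemma 1.

The same argument on $\mathbb S^d\subset\mathbb R^D$ shows that $\epsilon^\circ_{K_j'}(\lceil n_j|\mathbb S^d|t_j\rceil)/T_j(\ell_j)\to\Phi(t)$ whenever $t_j\to t>0$. This implies that $\Phi$ is continuous and that the convergence is uniform on compact subsets of $(0,\infty)$. Since $\varpi_j$ converges weakly to the law of $p(x)$, the numerator in the lemma, divided by $T_j(\ell_j)$, also tends to $\int\Phi(p(x))\,d\mu(x)$. This is the desired contradiction. ∎

## D Proof of Theorem 3

**The learning curve.** Let $\ell_n=\sup\{\ell\le1:n\ell^dT(\ell)\le1\}$, so that $n\ell_n^dT(\ell_n)\asymp1$. We claim that

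$$
\epsilon_K^\sigma(n)\asymp T(\ell_n).\tag{22}
$$

With noise, Eq. (9) and the Cauchy–Schwarz inequality bound the conditional variance below by $g(x)^2/(\|g\|_f^2+\sigma^{-2}\sum_ig(x_i)^2)$. For $g=\chi((\cdot-x)/\ell_n)$ the denominator has expectation $O(1/T(\ell_n))$. Jensen's inequality gives the lower bound.

By a Chernoff bound, the sample contains $cn\ell_n^d$ disjoint stencils of size $\ell_n$ centered at $x$, except with probability $Ce^{-c'n\ell_n^d}\lesssim T(\ell_n)$. The average of their predictors has error $O(T(\ell_n)+1/(n\ell_n^d))$. This proves Eq. (22).

Set $J(\ell)=m^2\ell^dT(\ell)^2$. Then $J(\ell_n)\asymp m^2\epsilon_K^\sigma(n)/n$. This is of order one at $n=n_*^\sigma$. Since $\epsilon_K^\sigma$ is nonincreasing, it is at least $c\,n_*^\sigma/n$ for $n\le n_*^\sigma$.

**Part (i).** No local fit is needed. Put

$$
\hat S(\ell)=\frac1{m(m-1)\ell^d}\sum_{i\ne j}\psi(r_{ij}/\ell)\,y_iy_j .
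$$

Its mean given the field is $\int Z\,\mathcal A_\ell Z\,d\mu$. By Eq. (14), this has expectation $S_K(\ell)\int p\,d\mu+O(\ell\,T(\ell))$.

Let $B(x,x')=\mathrm{Cov}(\mathcal A_\ell Z(x),Z(x'))$. Splitting the field at the scale $\ell$ and using Eqs. (7) and (13), we get $\mathbb E(\mathcal A_\ell Z(x))^2\lesssim T(\ell)$ and $|B|\lesssim T(\ell)$. If $h=|x-x'|\ge2\ell$, the same equations give $|B|\lesssim T(h)(\ell/h)^{2k}\lesssim T(\ell)(\ell/h)^d$. Since $\mathcal A_\ell$ is symmetric on $L^2(\mu)$,

$$
\mathrm{Var}\int Z\,\mathcal A_\ell Z\,d\mu=2\iint B(x,x')B(x',x)\,d\mu\,d\mu\lesssim\ell^d\,T(\ell)^2 .
$$

Given the field, $\hat S$ is a U-statistic in the independent pairs $(x_i,\xi_i)$. Its expected conditional variance is at most

$$
\frac Cm\,\mathbb E\big[y_1^2(\mathcal A_\ell Z(x_1))^2\big]+\frac{C}{m^2\ell^{2d}}\,\mathbb E\big[\psi(r_{12}/\ell)^2y_1^2y_2^2\big]\lesssim\frac{T(\ell)}m+\frac1{m^2\ell^d}.
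$$

Since $1/(mT)=(\ell^d/J)^{1/2}\le\ell^d+1/J$, we conclude that

$$
\mathbb E\Big(\hat S(\ell)-S_K(\ell)\int p\,d\mu\Big)^2\lesssim T(\ell)^2\Big(\ell+\frac1{J(\ell)}\Big).
$$

Apply Chebyshev's inequality and sum over the dyadic $\ell\in[\ell_0,1/\log m]$. We get $\hat S(\ell)\asymp T(\ell)$ at all these scales, except with probability $O(1/\log m+1/J(\ell_0))$. Take $\ell_0=c\,\ell_{n_*^\sigma/\Lambda}$ with $c$ a small constant, so that $J(\ell_0)\gtrsim\Lambda$.

The forecaster goes down the dyadic scales from $1/\log m$, stops at the first $\ell$ with $n\ell^d\hat S(\ell)\le1$, and outputs $1/(n\ell^d)$. On the event above, for every $m\le n\le n_*^\sigma/\Lambda$, it stops at a scale $\ell\asymp\ell_n$ that is larger than $\ell_0$. Its output is then of order $\epsilon_K^\sigma(n)$, by Eq. (22).

**Part (ii).** The covariance matrix of the labels dominates $\sigma^2$ times the identity. Eqs. (16) and (17), with $\Gamma_i=\sigma^2$, give $\mathbb E\,\mathrm{TV}^2\lesssim J(\ell)$. Take $\ell$ to be a multiple of $\ell_{n_*^\sigma}$ so small that the total variation distance is at most $\eta$, and use the Teachers of Eq. (19). By Eq. (22), for $n\ge n_*^\sigma$,

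$$
\epsilon^\sigma_{K_\nu}(n)\asymp T(\ell)\,(n/n_*^\sigma)^{-2\nu/(2\nu+d)},\qquad\nu\in\{a,b\},
$$

with constants that depend on $\eta$. The ratio of these two curves is of order $(n/n_*^\sigma)^{4\gamma}$. The testing argument that ends the proof of Theorem 2 now applies unchanged. ∎
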